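# The Lavrentiev gap for two-step descriptor systems with convex control sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal control problems for linear descriptor systems are posed over measurable controls, but are analysed with the Drazin inverse formula, which differentiates the control. We ask when this loses anything. Consider a regular time-invariant system with a prescribed initial state, a free terminal state, and a compact convex control set $U$ with nonempty interior. If $U$ is a polytope, every process is a limit of processes with smooth controls, whatever the index. For arbitrary $U$ the same is true up to index three, provided that one smooth process starts from the given state. For ellipsoids this proviso is automatic. In contrast, whenever $\partial U$ contains a curved $C^3$ piece, there is a system of index four for which the cost $\int(|x|^2+|u|^2)\,dt$ has a finite Lavrentiev gap. Hence, among semialgebraic control sets, polytopes are exactly those which never produce a gap, and for all others a finite gap first appears at index four. The approximation results extend to two-step systems under either of two conditions on the first step and the junction.

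**Keywords:** step descriptor systems; Drazin inverse; consistent initial states; control constraints; Lavrentiev phenomenon

**Mathematics Subject Classification:** 34A09, 49J45, 49N10, 49N60

## 1. Introduction

Many controlled processes run in stages, each with its own differential and algebraic equations, and the final state of one stage determines the initial state of the next. We consider the linear two-step descriptor system

$$
\begin{cases}E_i\dot x_i=A_ix_i+B_iu_i,\quad u_i(t)\in U_i,\quad t\in[t_{i-1},t_i],\quad i=1,2,\\ x_1(t_0)=g_1(v_1),\qquad x_2(t_1)=g_2(x_1(t_1),v_2),\qquad v_i\in V_i,\end{cases}\tag{1.1}
$$

where the matrices $E_i$ may be singular and the sets $U_i$ are convex.

For step problems governed by ordinary differential equations, second-order conditions for quasisingular controls were obtained in [2]. Wang, Liu and Wang [1] took up the descriptor case. They admit bounded measurable controls with absolutely continuous trajectories, and they represent trajectories by the Drazin inverse formula [3]. For a system of index $k$, this formula contains $k-1$ derivatives of the control. Absolute continuity of the state, however, constrains only certain combinations of these derivatives. It is therefore natural to ask whether smooth controls, to which the formula applies classically, give the same initial states and the same optimal cost as all admissible controls. Without control constraints, consistent initial states are well understood [4,5]. We know of no treatment of the question for constrained controls.

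A difference between the two optimal costs is an instance of the Lavrentiev phenomenon [6]. It does not occur for autonomous, locally bounded first-order Lagrangians in one variable [7]. It does occur for autonomous second-order problems [8,9] and for Lagrangians with infinite values [10]. Those examples are not jointly convex in the state and its derivatives, and joint convexity usually allows a gap to be removed by mollification [11]. One might thus expect no gap for a linear time-invariant system with a convex cost and a convex control set.

We show that this expectation is correct for polytopes and wrong for a disc. For one step with a prescribed initial state and a free terminal state, our results are as follows. Control sets are compact and convex with nonempty interior, and pencils are regular.

| Control set | Every consistent state admits a smooth process | If one smooth process exists, smooth processes are dense |
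|---|---|---|
| Polytope | every index | every index |
| $C^3$ boundary with positive curvature | index $\le3$ | index $\le3$ |
| $C^{1,1}$ boundary | index $\le2$ | index $\le3$ |
| Arbitrary | index $\le1$ | index $\le3$ |

Each index bound is sharp within its class. The gap at index four occurs for the ordinary regulator cost, and for every control set with a curved piece of boundary.

Three ideas are borrowed. The passage to rational Laplace transforms in Section 3 comes from linear complementarity systems [12]. The barrier argument in Theorem 4.2 is in the spirit of Manià [6]. Theorem 4.1(c) reflects the known connection between gaps and abnormality; see [13] and its references.

Section 2 fixes the setting, and Section 3 treats consistent initial states. Section 4 contains the approximation theorem and the gap. Section 5 returns to (1.1), and Section 6 concludes.

## 2. Preliminaries

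We first study a single step,

$$E\dot x=Ax+Bu,\qquad u(t)\in U\subset\mathbb R^m,\qquad t\in[0,T],\tag{2.1}$$

under two standing assumptions.

$(\mathcal H_1)$ The pencil is regular: $\det(sE-A)\not\equiv0$.

$(\mathcal H_2)$ The set $U$ is a convex body, that is, compact and convex with nonempty interior. We fix a closed ball in $U$ with centre $u_c$ and radius $\varrho>0$.

A smooth inhomogeneous term in (2.1) can be removed by subtracting a particular solution.

**Definition 2.1.** A *process* is a pair $(x,u)$ with $x$ absolutely continuous and $u$ measurable that satisfies (2.1) almost everywhere. It is *smooth* if $u\in C^\infty[0,T]$. Processes *converge* if their states converge uniformly and their controls converge in $L^1$.

Let $J=\varphi(x(T))+\int_0^Tf^0(t,x,u)\,dt$ with $\varphi,f^0$ continuous. Then $J$ is continuous under this convergence. Let $I$ be its infimum over processes with $x(0)=x_0$, and $I_\infty$ its infimum over the smooth ones, with $\inf\emptyset=+\infty$. There is a *gap* if $I<I_\infty$. The gap is *finite* if also $I_\infty<+\infty$.

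By the Weierstrass theorem [14], constant changes of variables and equations bring (2.1) to the form

$$\dot y=A_sy+B_su,\qquad N\dot z=z+Gu,\tag{2.2}$$

with $N$ nilpotent. We call $y$ the slow state and $z$ the fast state. The *index* is the nilpotency order of $N$. Below, $k\ge1$ is an integer with $N^k=0$. Iterating the second equation gives, in the sense of distributions,

$$z=-\sum_{j=0}^{k-1}N^jGu^{(j)}.\tag{2.3}$$

Conversely, (2.3) defines the fast state of any smooth control.

**Remark 2.1.** Multiplying (2.1) by $(\lambda E-A)^{-1}$, for a suitable real $\lambda$, makes $E$ and $A$ commute without changing the processes. The index is then $\mathrm{Ind}(E)$, the fast state corresponds to $(I-EE^D)x$, and (2.3) is the derivative part of the Drazin formula. The further reduction to $\mathrm{Ind}(E)=1$ suggested in [1, Remark 4.2] destroys commutativity unless the index is already at most one.

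**Definition 2.2.** A vector $z_0$ is *consistent* if $z(0)=z_0$ for a process on some interval. It is *smoothly consistent* if this process can be taken smooth.

**Lemma 2.1.** The vector $z_0$ is smoothly consistent if and only if there is a polynomial $\pi(t)=\sum_{j<k}a_jt^j/j!$ such that

$$z_0+\sum_{j<k}N^jGa_j=0,\qquad \operatorname{dist}(\pi(t),U)=O(t^k)\quad(t\downarrow0).\tag{2.4}$$

In that case $z_0$ is the initial fast state of a smooth control $u^*$ that is polynomial near $0$, lies in $\operatorname{int}U$ for $t>0$, and equals $u_c$ outside an arbitrarily short initial interval.

*Proof.* Necessity follows from (2.3) and Taylor's formula. Conversely, let $w(t)\in U$ satisfy $|\pi-w|\le Ct^k$, and put $\theta=C't^k$ with $C'>C/\varrho$. For small $t>0$,

$$(1-\theta)\pi+\theta u_c=(1-\theta)w+\theta\Big(u_c+\frac{1-\theta}{\theta}(\pi-w)\Big)\in\operatorname{int}U.$$

This polynomial has the same derivatives at $0$ as $\pi$ up to order $k-1$. Join it to $u_c$ by a smooth convex interpolation. ∎

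**Lemma 2.2.** For every smooth scalar function $\chi$ there is a smooth matrix function $K$, vanishing where $\chi$ is locally constant, such that

$$(z,u)\longmapsto\chi\,(z,u)+Kz$$

maps solutions of $N\dot z=z+Gu$ to solutions.

*Proof.* The pencil $[sN-I,\,-G]$ has full row rank for every complex $s$. Its Kronecker form [14] therefore contains only right singular blocks and nilpotent blocks. The variables of the nilpotent blocks vanish on solutions. Each other block is a chain $\dot f_j=f_{j+1}$, $0\le j<\kappa$, whose differentiated variables $f_0,\dots,f_{\kappa-1}$ are linear functions of $Nz$. Replace $f_j$ by $(\chi f_0)^{(j)}$ in each chain. By the Leibniz rule, this differs from $\chi f_j$ by a combination of $f_0,\dots,f_{j-1}$ whose coefficients are multiples of derivatives of $\chi$. ∎

## 3. Consistent initial states

We begin with the existence of a single smooth process.

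**Theorem 3.1.** Assume $(\mathcal H_1)$ and $(\mathcal H_2)$. Every consistent fast state is smoothly consistent in each of the following cases:

- (I) $U$ is a polytope;
- (II) the index is at most $1$;
- (III) the index is at most $2$ and $\partial U$ is of class $C^{1,1}$;
- (IV) the index is at most $3$ and $\partial U$ is of class $C^3$ with positive definite second fundamental form.

*Proof.* Take a process on $[0,T]$ with $z(0)=z_0$. We construct $\pi$ satisfying (2.4). For $s>0$ put

$$\hat f(s)=\frac{s}{1-e^{-sT}}\int_0^Te^{-st}f(t)\,dt.$$

Then $\hat u(s)\in U$ by convexity, and $\hat z(s)\to z_0$ as $s\to\infty$. Integration by parts gives

$$(sN-I)(\hat z-z_0)=z_0+G\hat u+O(se^{-sT}).$$

Since $(sN-I)^{-1}=-\sum_{j<k}s^jN^j$, we obtain

$$\Gamma(s,\hat u(s))\to0,\qquad\text{where}\quad\Gamma(s,w)=\sum_{j<k}s^jN^j(z_0+Gw).\tag{3.1}$$

**Case I.** Consider the linear program

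$$\min\{\mu:\ w\in U,\ \|\Gamma(s,w)\|_\infty\le\mu\}.$$

Its value tends to zero by (3.1), and it is attained at a vertex. There are finitely many choices of active constraints, and their coefficients are polynomial in $s$. By Cramer's rule, there are a rational function $w(s)$ and a sequence $s_n\to\infty$ with $w(s_n)\in U$ and $\Gamma(s_n,w(s_n))\to0$.

A rational function has constant sign for large $s$, so $w(s)\in U$ for all large $s$. In particular, $w(s)=\sum_{j\ge0}a_js^{-j}$. The rational function $\Gamma(s,w(s))$ tends to zero, so its constant term at infinity vanishes. This is the first condition in (2.4).

Let $\sigma\ge0$ be an affine inequality defining a facet of $U$. The first nonzero coefficient of $\sigma(w(s))$ in powers of $1/s$, if there is one, is positive. The polynomial $\sigma(\pi(t))$ has the same coefficients for $j<k$, divided by $j!$. Hence $\sigma(\pi(t))\ge0$ for small $t\ge0$. This holds for every facet, so $\pi(t)\in U$ for small $t$.

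**Case II.** Take $k=1$. By (3.1), any limit point $a_0\in U$ of $\hat u(s)$ satisfies $z_0+Ga_0=0$.

**Case III.** Take $k=2$ and a sequence along which $\hat u(s)\to a_0$. Then (3.1) gives $N(z_0+Ga_0)=0$ and

$$NG\,s(\hat u(s)-a_0)\to-(z_0+Ga_0).$$

The vectors $s(\hat u(s)-a_0)$ belong to the tangent cone of $U$ at $a_0$. This cone is a half-space or $\mathbb R^m$, so its image under $NG$ is closed. It therefore contains some $a_1$ with $z_0+Ga_0+NGa_1=0$. Since $\partial U$ is $C^{1,1}$, we have $\operatorname{dist}(a_0+ta_1,U)=O(t^2)$.

**Case IV.** Take $k=3$. Limits as $t\downarrow0$ are understood as essential limits. Put

$$W_2=\operatorname{im}N^2G,\qquad W_1=\operatorname{im}NG+W_2,\qquad\mathcal A_0=\{a:z_0+Ga\in W_1\}.$$

By (2.3), $z+Gu\in W_1$ almost everywhere. Thus every essential cluster value of $u$ at $0$ lies in $\mathcal A_0\cap U$. If $\mathcal A_0$ meets $\operatorname{int}U$, choose $a_0$ there and solve the equation in (2.4) for $a_1,a_2$.

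Otherwise strict convexity gives $\mathcal A_0\cap U=\{a_0\}$, and $u(t)\to a_0$. Replacing $(z,u)$ by $(z+Ga_0,u-a_0)$, we may assume $a_0=0$. Let $\ell$ be the inner normal functional at $0$. Near $0$, the set $U$ is given by

$$\ell(w)\ge\tfrac12Q(w)+O(|w|^3),$$

where $Q$ is a nonnegative quadratic form, positive definite on $\ker\ell$, and $|w|^2\le C\ell(w)$ on $U$. It suffices to find $a_1,a_2$ with $z_0+NGa_1+N^2Ga_2=0$ and either

$$\ell(a_1)>0,\qquad\text{or}\qquad\ell(a_1)=0,\quad\ell(a_2)\ge Q(a_1).$$

Modulo $W_2$, identity (2.3) reads $NG\dot u=-z-Gu$. Hence

$$NG\,u(t)/t\to-z_0\pmod{W_2}.\tag{3.2}$$

The affine space $\mathcal A_1=\{a:z_0+NGa\in W_2\}$ is nonempty. If $\ell$ is positive somewhere on it, we are done. Otherwise $\ell$ is a nonpositive constant on $\mathcal A_1$, so $\ell$ factors through $NG$ modulo $W_2$. By (3.2), $\ell(u(t))/t$ tends to this constant. As $\ell(u)\ge0$, we conclude that $\ell=0$ on $\mathcal A_1$ and $\ell(u(t))=o(t)$.

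If $\ell$ does not vanish on $\ker N^2G$, then $\ell(a_2)$ can be made arbitrarily large, and we are done again. In the remaining case $\ell=\lambda N^2G$ for a row vector $\lambda$. Apply $\lambda$ to (2.3) and integrate twice. The constants of integration vanish because $\ell(u)=o(t)$ and $u\to0$, so

$$\ell(u(t))=-\tfrac12\lambda z_0\,t^2-\lambda NG\int_0^tu+o(t^2).\tag{3.3}$$

Let $M(t)$ be the essential supremum of $|u|$ on $[0,t]$. For small $t$, (3.3) gives $M^2\le C(t^2+tM)$. Hence $u(t)/t$ is bounded on some interval $(0,\tau]$.

Now use the logarithmic means

$$\langle f\rangle_L=\frac1L\int_{\tau e^{-L}}^{\tau}f(t)\,\frac{dt}{t}.$$

Along a sequence $L\to\infty$ we have $\langle u/t\rangle_L\to a_1$, and $a_1\in\mathcal A_1$ by (3.2). The bounded function $h=t^{-2}\int_0^tu$ satisfies $t\dot h=u/t-2h$, so $\langle h\rangle_L\to a_1/2$. Divide $\ell(u)\ge\frac12Q(u)+O(t^3)$ by $t^2$ and average. By (3.3) and Jensen's inequality,

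$$-\lambda(z_0+NGa_1)\ge Q(a_1).$$

The left side equals $\ell(a_2)$ for any solution of $N^2Ga_2=-z_0-NGa_1$. ∎

The next two examples show that the index bounds in (II) and (III) are sharp. For (IV), see Remark 4.1. In both examples the state consists of controls and their derivatives, generated by chains $0=p_0-u$, $\dot p_j=p_{j+1}$.

**Example 3.1.** Let $U=\{(a,b,c):a,c\ge0,\ ac\ge b^2,\ a+c\le1\}$. The state $(a,b,\dot b,c,\dot c)$ defines a system of index two. The initial state $(0,0,1,0,0)$ is consistent, as the control $(t^{2/3},t,t^{4/3})$ shows. Every process from this state has $b\sim t$ and $c=o(t)$. Therefore $a/t\to\infty$, and its control is not even Lipschitz.

**Example 3.2.** Let $U$ be a planar body with $C^2$ boundary that coincides near $0$ with $\{\gamma\ge\xi^2+|\xi|^{5/2}\}$. Let the state consist of $\xi,\gamma$ and their first two derivatives, so that the index is three. The control $(t,t^2+t^{5/2})$ defines a process on a short interval. A $C^3$ control with the same initial state equals $(t,t^2)+O(t^3)$ and leaves $U$ immediately.

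## 4. Smooth approximation and the Lavrentiev gap

Existence of one smooth process does not by itself imply that the others can be approximated. The following theorem gives two situations in which it does.

**Theorem 4.1.** Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and suppose that $U$ is a polytope or that the index is at most three. Let $(x,u)$ be a process on $[0,T]$ with $z(0)$ smoothly consistent.

(a) There are smooth processes $(x_n,u_n)\to(x,u)$ with $x_n(0)=x(0)$.

(b) If some smooth process ends at the fast state $z(T)$, one can also require $z_n(T)=z(T)$.

(c) If, in addition to the hypothesis of (b), $u(t)\in\operatorname{int}U$ on a set of positive measure, one can require $x_n(T)=x(T)$.

*Proof.* For (a) and (b) it suffices to approximate $X=(z,u)$, since the slow state then converges uniformly. Constants below may depend on $\delta$, but not on $\varepsilon$.

(a) Take $u^*$ from Lemma 2.1, defined on a slightly longer interval, and let $X^*=(z^*,u^*)$. Because $z(0)=z^*(0)$, the extension of $X-X^*$ by zero to $t<0$ still solves $N\dot z=z+Gu$.

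Fix $\delta\in(0,1)$. For small $\varepsilon>0$ choose $\phi\in C_c^\infty(0,\varepsilon)$ with

$$\phi\ge0,\qquad\int\phi=1,\qquad\tau\phi(\tau)\le\varepsilon.$$

This is possible because $1/\tau$ is not integrable at $0$. Let $\varepsilon'>0$ be such that $\phi=0$ on $[0,\varepsilon']$, and put

$$X_\varepsilon=X^*+(1-\delta)\,\phi*(X-X^*).$$

This is a smooth solution that agrees with $X^*$ near $0$. It converges to $(1-\delta)X+\delta X^*$ as $\varepsilon\to0$.

It remains to secure the control constraint. With $\lambda=(1-\delta)/\delta$, we have

$$u_\varepsilon=(1-\delta)\bar u+\delta\,(u^*+\lambda e),\tag{4.1}$$

where

$$\bar u(t)=\int_0^t\phi(\tau)u(t-\tau)\,d\tau+u^*(t)\int_t^\infty\phi(\tau)\,d\tau\in U,$$

$$e(t)=\int_0^t\phi(\tau)\big(u^*(t)-u^*(t-\tau)\big)\,d\tau.$$

Note that $h(t):=\int_0^t\tau\phi(\tau)\,d\tau\le\varepsilon t$.

*Suppose that $U$ is a polytope.* Let $\sigma(t)$ be the slack of $u^*(t)$ in a facet inequality. It is positive for $t>0$ and polynomial near $0$, hence comparable to a power of $t$. Consequently

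$$|\sigma(t)-\sigma(t-\tau)|\le C\tau\,\sigma(t)/t\qquad(0\le\tau\le t).$$

The slack of $u^*+\lambda e$ is therefore at least $(1-C\varepsilon)\sigma(t)$. By (4.1), $u_\varepsilon\in U$ for small $\varepsilon$.

*Suppose that the index is at most three.* Taylor's formula gives $e=h\dot u^*+O(\varepsilon t^2)$. With $t'=t+\lambda h(t)$, it follows that

$$u^*(t)+\lambda e(t)=u^*(t')+d(t),\qquad|d(t)|\le C\varepsilon t^2.$$

Thus, up to the error $d$, the perturbation only moves $u^*$ along its own path.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Put

$$\theta(t)=2C\varrho^{-1}\varepsilon\,t^2\chi(t/\varepsilon'),$$

and add $\delta\theta(u_c-u^*)$ to $u_\varepsilon$. For $t\le\varepsilon'$ we have $e=0$, and the last bracket in (4.1) becomes a convex combination of $u^*$ and $u_c$. For $t\ge\varepsilon'$ it becomes

$$(1-\theta)u^*(t')+\theta\Big(u_c+u^*(t')-u^*(t)+\frac{d(t)}{\theta}\Big).$$

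This lies in $U$ for small $\varepsilon$, because $|d/\theta|\le\varrho/2$ and $|u^*(t')-u^*(t)|=O(\varepsilon)$.

The added control vanishes near $0$. Its $C^2$ norm is $O(\varepsilon)$, since $t^2\chi(t/\varepsilon')$ is bounded in $C^2$ independently of $\varepsilon'$. As $N^3=0$, formula (2.3) shows that it changes the fast state by $O(\varepsilon)$ uniformly.

In both cases, letting $\varepsilon\to0$ and then $\delta\to0$ proves (a).

(b) Apply Lemma 2.1 at both ends. This gives a smooth $X^*$ with the prescribed fast states at $0$ and $T$, whose control is polynomial near both ends and interior on $(0,T)$. Fix $\delta$. Construct $X^L_\varepsilon$ on $[0,2T/3]$ as in (a), and $X^R_\varepsilon$ on $[T/3,T]$ by reversing time.

Both converge to $(1-\delta)X+\delta X^*$. On the middle third, the last bracket in (4.1) converges uniformly to $u^*$. There both controls stay at a positive distance from $\partial U$, uniformly for small $\varepsilon$.

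Let $\chi$ pass smoothly from $1$ to $0$ inside the middle third, with values in $[0,1]$. By Lemma 2.2,

$$\chi X^L_\varepsilon+(1-\chi)X^R_\varepsilon+K(z^L_\varepsilon-z^R_\varepsilon)$$

is a smooth solution. Its last term tends to zero uniformly, so its control lies in $U$ for small $\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$.

(c) Let $\mathcal R$ be the convex set of slow states reachable from $y(0)$ at time $T$ by all measurable $U$-valued controls, ignoring the fast equation. Let $\mathcal S$ be the convex set of smooth processes with the prescribed $x(0)$ and $z(T)$. The controls of $\mathcal S$ are $L^1$-dense among all $U$-valued controls: mollify, and interpolate with $u^*$ near the ends. Hence the terminal slow states of $\mathcal S$ form a dense convex subset of $\mathcal R$, which contains the relative interior of $\mathcal R$.

The point $y(T)$ lies in this relative interior. Otherwise it would maximize a linear functional $p$ that is not constant on $\mathcal R$. The analytic function $p\,e^{A_s(T-t)}B_s$ would then be nonzero almost everywhere, forcing $u(t)\in\partial U$ almost everywhere.

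We can therefore choose finitely many members of $\mathcal S$ whose terminal slow states have a convex hull containing a relative neighbourhood of $y(T)$. Mixing the approximants from (b) with these members, with weights tending to zero, corrects $y_n(T)$ to $y(T)$. ∎

We now show that nothing in the hypothesis "polytope or index at most three" is an artefact of the proof. Call a point of $\partial U$ *curved* if $\partial U$ is of class $C^3$ near it and its second fundamental form there is not zero.

**Theorem 4.2.** Let the convex body $U\subset\mathbb R^m$ have a curved boundary point, and let $T>0$. There are a regular system (2.1) of index four and dimension $4m$, and an initial state $x_0$, such that

$$J=\int_0^T\big(|x|^2+|u|^2\big)\,dt$$

has a finite gap. The gap persists if smooth controls are replaced by $C^2$ controls.

*Proof.* Choose affine coordinates $(\xi,\eta,\gamma)\in\mathbb R\times\mathbb R^{m-2}\times\mathbb R$ for the control in which, near the curved point, $U=\{\gamma\ge\Phi(\xi,\eta)\}$ with

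$$\Phi\in C^3,\qquad\Phi(0)=0,\qquad\nabla\Phi(0)=0,\qquad\Phi_{\xi\xi}(0)=1.$$

Put $F(t)=\Phi(t,0)$. Then $F(t)=t^2/2+O(t^3)$ and $F'(t)=t+O(t^2)$.

Let $c=7/3$, and consider

$$
\begin{aligned}
&\dot q=0,\qquad \dot y=\xi,\qquad 0=p_0-\xi,\qquad\dot p_0=p_1,\\
&0=r_0-(\gamma-cy,\ \eta),\qquad\dot r_j=r_{j+1}\quad(j=0,1,2),
\end{aligned}\tag{4.2}
$$

where $r_j\in\mathbb R^{m-1}$. The initial values are

$$q=1,\quad y=0,\quad p_0=0,\quad p_1=1,\quad r_0=r_1=r_3=0,\quad r_2=(1-c,0).$$

Since $q\equiv1$, we may write $\xi,\eta,\gamma$ as linear functions of $(q,u)$. Thus (4.2) has the form (2.1). Solving its equations in order shows that the pencil is regular and that its inverse grows exactly like $s^3$. The index is therefore four.

We work on a short interval $[0,\tau]$, $\tau\le1$, and write $\|\cdot\|$ for its $L^2$ norm. Put $\omega=y-t^2/2$. Taylor's formula for $r_0$ gives

$$\xi=t+\dot\omega,\qquad(\gamma,\eta)=\big(\tfrac12t^2+c\omega,\ 0\big)+R(t),\qquad|R(t)|\le t^{5/2}\|r_3\|.\tag{4.3}$$

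*A barrier for $C^2$ controls.* The tangent hyperplane at $(t,0,F(t))$ supports all of $U$. Hence every process satisfies

$$\gamma\ge F(t)+F'(t)(\xi-t)-C|\eta|.$$

Together with (4.3), this gives

$$F'(t)\dot\omega-c\omega\le C\big(t^3+t^{5/2}\|r_3\|\big).$$

The integrating factor

$$\mu(t)=t^{-c}\exp\Big(-c\int_0^t\Big(\frac1{F'(\sigma)}-\frac1\sigma\Big)d\sigma\Big)$$

is comparable to $t^{-c}$ and satisfies $\dot\mu=-c\mu/F'$. Therefore

$$(\mu\omega)'\le C\big(t^{2-c}+t^{3/2-c}\|r_3\|\big).$$

The right side is integrable at $0$, because $c<5/2$. If $u\in C^2$, then $\xi=t+O(t^2)$, so $\omega=O(t^3)$ and $\mu\omega\to0$. Integration yields

$$\omega(t)\le C_0\big(t^3+t^{5/2}\|r_3\|\big),\tag{4.4}$$

where $C_0$ is independent of the process and of small $\tau$.

*A process beyond the barrier.* Take $r_3=0$ and $\omega=t^{9/4}$. The resulting state is absolutely continuous; in particular, $p_1=1+\frac{45}{16}t^{1/4}$. Moreover, $\eta=0$ and

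$$\gamma-F(\xi)=\big(c-\tfrac94\big)t^{9/4}+O(t^{5/2})>0$$

for small $t>0$. This defines a process, whose $y$-component we denote by $y^\sharp$.

*A smooth process.* Take $r_3=0$ and $\omega=-Lt^3$. Then

$$\gamma-F(\xi)=\big((3-c)L-F'''(0)/6\big)t^3+o(t^3).$$

For a fixed large $L$, this is positive for small $t>0$.

Now fix $\tau$ so small that both processes are defined on $[0,\tau]$ and

$$\Delta:=\int_0^\tau\big(t^{9/4}-C_0t^3\big)\,dt>0.$$

*The cost.* For $M>0$, use the state coordinates

$$x=(q,\ y-Mq,\ p_0,\ p_1,\ r_0,\ r_1,\ r_2,\ Mr_3).$$

As $M\to\infty$, the process beyond the barrier has cost

$$M^2\tau-2M\int_0^\tau y^\sharp+O(1).$$

For any process with a $C^2$ control, (4.4) gives $\int y\le\int y^\sharp-\Delta+C_0\|r_3\|$. Its cost is therefore at least

$$M^2\tau-2M\int_0^\tau y+M^2\|r_3\|^2\ \ge\ M^2\tau-2M\int_0^\tau y^\sharp+2M\Delta-C_0^2.$$

For large $M$ there is a gap, and it is finite because a smooth process exists. Rescaling time to $[0,T]$ multiplies $E$ and the cost by a positive constant. ∎

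**Remark 4.1.** The same system shows that the index bound in Theorem 3.1(IV) is sharp. Take $c=3$ and $r_3(0)=(-L,0)$ with $L>-F'''(0)$. The choice $\omega=t^{9/4}$ with constant $r_3$ still gives a process on a short interval. For a smooth process we would have $\omega=at^3+o(t^3)$. The terms containing $a$ cancel, leaving

$$\gamma-\Phi(\xi,\eta)=-\tfrac16\big(L+F'''(0)\big)t^3+o(t^3)<0.$$

Thus this initial state is consistent but not smoothly consistent.

**Corollary 4.1.** Let $U$ be a semialgebraic convex body. Consider all regular systems (2.1), initial states and continuous costs, with free terminal state.

1. If $U$ is a polytope, there is never a gap.
2. If $U$ is not a polytope, the least index at which a finite gap occurs is four.
3. If $U$ is an ellipsoid and $m\ge2$, the least index at which any gap occurs is four.

*Proof.* Theorems 3.1 and 4.1(a) give all the assertions that no gap occurs. By Theorem 4.2, it remains to show that a semialgebraic body without curved points is a polytope.

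A semialgebraic set is a finite disjoint union of connected analytic manifolds [15]. In such a decomposition of $\partial U$, the pieces of dimension $m-1$ are open in $\partial U$ and their union is dense. If there is no curved point, each of them lies in a supporting hyperplane. Hence $\partial U$ is covered by finitely many supporting hyperplanes, and $U$ is a polytope. ∎

## 5. Two-step case

We return to (1.1), with the cost

$$J=\sum_{i=1}^2\Big(\varphi_i(x_i(t_i))+\int_{t_{i-1}}^{t_i}f_i^0(t,x_i,u_i)\,dt\Big),$$

where $\varphi_i$ and $f_i^0$ are continuous. A two-step process is smooth if it is smooth on each step. The new difficulty is that an approximation of the first step must hand a consistent state to the second.

**Theorem 5.1.** Suppose that each step satisfies $(\mathcal H_1)$, $(\mathcal H_2)$ and one of the conditions (I)–(IV) of Theorem 3.1. Consider a process of (1.1), and assume one of the following:

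(a) $u_1(t)\in\operatorname{int}U_1$ on a set of positive measure;

(b) $g_2$ is continuous, and its fast component does not depend on the slow component of $x_1$.

Then the process is a limit of smooth processes with the same $v_1,v_2$, and their costs converge. In particular, under (b) there is no gap.

*Proof.* Theorem 3.1 applies at both ends of each step, since reversing time preserves (I)–(IV). Each of these conditions also implies the hypothesis of Theorem 4.1.

Under (a), use Theorem 4.1(c) on the first step. The state $x_1(t_1)$ is unchanged, and hence so is $x_2(t_1)$. Use Theorem 4.1(a) on the second step.

Under (b), use Theorem 4.1(b) on the first step. The fast component of $x_2(t_1)$ is unchanged, and its slow component converges. Approximate the second control by Theorem 4.1(a), and solve the slow equation from the perturbed initial value. ∎

**Remark 5.1.** Some condition such as (a) or (b) is necessary. Let the first step be $\ddot y=u_1$, $|u_1|\le1$, on $[0,2]$, starting from rest at the origin. Let the second step be $0=x_2$, with $x_2(2)=(y(2)-1,\dot y(2))$. The only admissible first control equals $1$ on $(0,1)$ and $-1$ on $(1,2)$.

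**Remark 5.2.** The second variation in [1, (4.4)] is a continuous quadratic cost for a linear two-step system with linearized junction maps. Suppose that the reference process is smooth, the $U_i$ are polytopes with nonempty interior, and (b) holds. By Theorem 5.1, this cost is nonnegative on all admissible variations if and only if it is nonnegative on smooth ones. In this situation the Drazin formula loses nothing, at any index.

The approximations keep $t_1$ fixed, so Theorem 5.1 also applies to an unknown switching point in $(t_0,t_2)$. Conversely, using Theorem 4.2 as the second step, with a fixed switching point and constant $g_2$, gives a two-step problem with a finite gap.

## 6. Conclusions

For regular linear time-invariant descriptor systems, the adequacy of smooth controls depends on both the index and the shape of the control set. With a prescribed initial state and a free terminal state, polytopes never produce a gap, and no convex body produces a finite gap up to index three. At index four, a single curved piece of boundary suffices for a gap in a strictly convex regulator problem. This settles the occurrence of finite gaps for all semialgebraic convex bodies.

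At index four and above, we have not classified the bodies that are not polytopes and have no curved point. Nonregular pencils and time-varying coefficients also remain to be studied.
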